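# The Price of Reweighting in Fully Discrete Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu (2026) proved that a conditional diffusion model, trained and sampled on one finite grid, has Kullback–Leibler (KL) error $\widetilde O(n^{-2\beta/(D+2\beta)})$ for $\beta$-Hölder targets. Here $n$ is the sample size and $D$ is the total dimension of response and condition. That guarantee weights each score error by its step length. We show how it fails under weights used in practice.

Multiply the weight at noise level $\sigma$ by $\sigma^{2\alpha}$, where $0<\alpha\le1$. Then every empirical risk minimizer over fixed-point ReLU networks generates a law with worst-case KL error at least $n^{-2\beta/(D+2\beta+2\alpha)}$, up to logarithms. This holds for every $\beta>0$, with or without early stopping. It covers all but a vanishing fraction of network sizes, in a range extending polynomially beyond the usual size. For $\beta\le2$ we prove a matching upper bound, so the standard noise-prediction loss ($\alpha=1$) costs exactly two dimensions. Without a conditioning variable, the same estimator keeps the classical rate for $\beta\le2$.

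## 1 Introduction

A diffusion model fits one network to denoising problems at many noise levels, so its objective must assign a weight to each level. Statistical theory usually takes the weights that appear in the KL bound for the sampler. Training commonly uses the noise-prediction loss of Ho et al. (2020), which gives much less weight to small noise. Both objectives have the true score as their population minimizer. We ask whether their neural empirical minimizers converge at the same rate.

### 1.1 Prior Art

**Statistical Guarantees.** Near-minimax rates are known for unconditional diffusion (Oko et al., 2023; Zhang et al., 2024; Gao and Jiao, 2026) and conditional diffusion (Fu et al., 2024; Tang et al., 2025). Zhu (2026) extends the conditional rate to a fully discrete sampler by training on its grid. The neural estimators in these works use the weighting $\alpha=0$ or a separate network for each dyadic range of noise. In contrast, we determine the rate when one shared network is trained with other weights.

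**Loss Weighting.** Song et al. (2021) identify $\alpha=0$ as the likelihood weighting. The idea that weights allocate network capacity already appears in Ho et al. (2020), and Kim (2026) develops it heuristically. Klinger et al. (2026) study the effect of weights on training dynamics, and Ambrogioni et al. (2026) optimize noise allocation in a convex regime. Koehler et al. (2023) show that score matching without noise is inefficient for targets with poor isoperimetry. Our targets are small perturbations of a Gaussian, and the loss we find is in the nonparametric exponent.

**Memorization and Empirical Risk Minimization.** Empirical minimizers can be suboptimal over very large classes (Birgé and Massart, 1993), and interpolating networks include both good and bad minimizers (Mücke and Steinwart, 2019). Our networks have far fewer than $n$ parameters, and our bound applies to every minimizer. Gu et al. (2023) observed experimentally that random labels promote memorization in diffusion models. We prove that a continuous condition, even an uninformative one, can slow convergence.

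### 1.2 Motivation and Challenges

A continuous condition identifies each training pair and is never noised. A network can therefore reduce its training loss at large noise by storing individual responses. When small noise has little weight, this may be a better use of parameters than storing fine features of the density.

Three obstacles stand in the way of a proof. A minimax argument cannot work, because the data do determine the fine features. Counting parameters cannot work either, because the network is large enough to represent those features and may use the same parameters for both purposes. Finally, a large score error need not imply a large sampling error. We overcome these obstacles to answer the following question:

> *Does the guarantee for fully discrete conditional diffusion survive a change of training weights, and if not, which rate replaces it?*

### 1.3 Main Contribution

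1. *A lower bound for the generated law.* Reweighting by $\sigma^{2\alpha}$ adds at least $2\alpha$ to the dimension in the rate (Theorem 4). The proof uses an exchange between two training samples that needs no description of the minimizer (Proposition 3).
2. *A matching upper bound.* For $\beta\le2$ this exponent is attained (Theorem 5 and Corollary 6).
3. *A separation between conditional and unconditional models.* With a constant condition and $\beta\le2$, every $\alpha\in[0,1]$ gives the classical rate (Proposition 7). Appending an independent uniform condition makes the rate polynomially slower whenever $\alpha>0$ (Remark 1).

**Notation.** Put $D=d_x+d_y$ and $D_\alpha=D+2\beta+2\alpha$. The standard Gaussian density on $\mathbb R^{d_x}$ is $\gamma$. We write $x^{(l)}$ for a coordinate of $x$ and $\mathbf e$ for the first coordinate vector. The empirical measure is $P_n$, and $Pg=\int g\,dP$. Constants $C,c>0$, and those in $\lesssim$ and $\asymp$, depend only on fixed parameters. Throughout, $n$ is sufficiently large.

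## 2 Problem Setup

### 2.1 Targets and Sampler

We observe $n$ independent pairs $(x_i,y_i)$ in $\mathbb R^{d_x}\times\mathcal Y$, where $\mathcal Y=[0,1]^{d_y}$ and $d_x,d_y\ge1$. The density model is that of Fu et al. (2024) and Zhu (2026).

**Assumption 1.** The conditional density is $q_0(x\mid y)=e^{-C_2\|x\|^2/2}f(x,y)$. The factor $f$ extends to $\mathbb R^D$ with $f\ge C_1>0$ and $\beta$-Hölder norm at most $B$.

Let $\mu_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The noised response is $\mu_tx+\sigma_tZ$ with $Z\sim\gamma$, and its conditional score is $s^0(\cdot,y,t)$. Fix a grid $0=t_0<\dots<t_N=T$ with steps $h_k=t_k-t_{k-1}$. Write $\mu_k,\sigma_k,s_k$ for values at time $t_k$.

Given a fitted score $\widehat s$, the exponential integrator starts from $\widehat X_N\sim\gamma$ and sets

$$
\widehat X_{k-1}=e^{h_k}\widehat X_k+2(e^{h_k}-1)\widehat s_k(\widehat X_k,y)+\sqrt{e^{2h_k}-1}\,\xi_k, \tag{1}
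$$

with independent $\xi_k\sim\gamma$. It returns $\widehat X_o$, where $o=0$ for the full sampler and $o=1$ for early stopping. The output law is $\widehat p(\cdot\mid y)$. Its risks $\mathcal R_{\rm TV}$ and $\mathcal R_{\rm KL}$ are the expectations of $\operatorname{TV}(q_0,\widehat p)$ and $\operatorname{KL}(q_0\|\widehat p)$ over $y$ and the training sample.

### 2.2 Weighted Training on the Grid

Define

$$
\ell_k(s)(x,y)=\mathbb E_Z\|\sigma_ks_k(\mu_kx+\sigma_kZ,y)+Z\|^2,
\qquad
\widehat{\mathcal L}_n(s)=\sum_{k=1}^N\omega_kP_n\ell_k(s).
$$

**Assumption 2.** The grid and weights are deterministic. For fixed $\alpha\in[0,1]$ and $C_0\ge2$,

$$
1\le T\le C_0\log n,\qquad n^{-C_0}\le h_k\le\frac1{\log n},\qquad
\frac1{C_0}\le\frac{\omega_k}{h_k\sigma_k^{2\alpha-2}}\le C_0 .
$$

Zhu's objective has $\alpha=0$. Noise prediction with equal weight per unit time has $\alpha=1$. So does the simplified loss of Ho et al. (2020) under any schedule whose rate is bounded above and below. Comparison with an integral (Zhu, 2026, Lemma 3) gives

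$$
\sum_k\omega_k\lesssim\sum_k h_k/\sigma_k^2\lesssim\log n. \tag{2}
$$

We use networks whose inputs and parameters have finite precision. Let $b=\lceil\log^{10}n\rceil$ and $\mathbb B=2^{-b}\mathbb Z\cap[-2^b,2^b]$. A *network* is an acyclic collection of units. Each unit computes an affine function of the inputs and earlier units, optionally followed by a ReLU. All parameters lie in $\mathbb B$, and the *size* is the number of nonzero parameters.

Let $[u]$ clip each coordinate to $[-n,n]$ and round it down to $2^{-b}\mathbb Z$. The class $\mathcal F_S$ consists of the functions

$$
s(x,y,t)=\operatorname{clip}_{M_t}F([x],[y],[t]),\qquad M_t=C_M\sqrt{\log n}/\sigma_t,
$$

where $F$ has size at most $S$, clipping is coordinatewise, and $C_M$ is a large constant. Listing the position and value of each parameter shows that $\log(2|\mathcal F_S|)\lesssim Sb$ for $1\le S\le n^2$. The estimator is any measurable choice

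$$
\widehat s\in\operatorname*{arg\,min}_{s\in\mathcal F_S}\widehat{\mathcal L}_n(s). \tag{3}
$$

Zhu's class has the same output envelope, but restricts depth and width instead of precision. Ours contains a rounded copy of the approximating network used there. At $\alpha=0$, Theorem 5 recovers the same rate for $\beta\le2$.

## 3 What the Fitted Network Stores

We build targets that carry many independent signs at a small spatial scale. We then show that the fitted network does not store those signs.

### 3.1 A Family of Hard Targets

Let $C_2=1$ and $C_1<(2\pi)^{-d_x/2}<B$, and let $y$ be uniform on $\mathcal Y$. Let $r$ be the largest power of two not exceeding $(n\log^7n)^{-1/D_\alpha}$. For a small constant $c_a>0$, set

$$
a=c_ar^\beta,\qquad J=r^{-D},\qquad r_*=\frac r{\log^3n},\qquad
S_{\max}=\frac{n^{(D+2\alpha)/D_\alpha}}{\log^{17}n}.
$$

These choices give

$$
nr^{2\alpha}a^2\asymp J/\log^7n,\qquad S_{\max}b/n\lesssim a^2. \tag{4}
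$$

Fix a nonzero $\psi\in C_c^\infty((0,1)^D)$ with $|\psi|\le1$. Require its moments of orders zero and one in the first coordinate to vanish for all values of the other coordinates. Let $\mathcal J=\{0,\dots,1/r-1\}^D$. For $\theta\in\{\pm1\}^{\mathcal J}$ and $z=(x,y)$, define

$$
\phi(z)=\sum_{j\in\mathcal J}\theta_j\psi(z/r-j),\qquad
q^\theta(x\mid y)=\gamma(x)+a\phi(z).
$$

The bumps have disjoint supports and amplitude $c_ar^\beta$, so Assumption 1 holds for small $c_a$. Also $|q^\theta/\gamma-1|\lesssim a$. Let $P_\theta$ be the joint law of a pair, and let $P_0$ correspond to $\theta=0$. For this family, $\mathbb E$ includes a uniformly random $\theta$.

### 3.2 Regular Network Sizes

Let $\bar s$ be the score given by the network $F(x,y,t)=-x$. For $S\ge d_x$, the expected gain over this baseline is

$$
V(S)=\mathbb E\Big[\widehat{\mathcal L}_n(\bar s)-\min_{s\in\mathcal F_S}\widehat{\mathcal L}_n(s)\Big].
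$$

It is nonnegative and nondecreasing. Put $p=b^2$. Call a size $S\in[d_x,S_{\max}]$ *regular* if

$$
V(S+p)-V(S)\le r_*^{2\alpha}a^2. \tag{5}
$$

**Lemma 1 (Most sizes are regular).** For every $S'\le S_{\max}$, at most $(1+S'n^{-D/D_\alpha})\log^Cn$ sizes in $[1,S']$ are not regular.

For the estimator (3), put $\delta_k=\widehat s_k-\bar s_k$ and $\bar\delta_k=(\mathbb E\|\delta_k\|^2_{L^2(P_0)})^{1/2}+n^{-4}$.

**Lemma 2 (Size of the fitted deviation).** If $S$ is regular, then

$$
\sum_kh_k\min\{1,(\sigma_k/r_*)^{2\alpha}\}\,\bar\delta_k^2\lesssim a^2\log^2n. \tag{6}
$$

*Proofs.* See Appendix B.2.

### 3.3 The Exchange Inequality

A *box* in $\mathcal J$ is a product of integer intervals.

**Proposition 3 (The signs cannot be read from the network).** Let $S$ be regular. Fix a level $k$, a coordinate $l$, an offset $v\in\mathbb R^D$ and a box $I$. Put $R_j=\mathbf 1\{j\in I\}\delta_k^{(l)}(rj+v)$. Then

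$$
\Big|\mathbb E\sum_j\theta_jR_j\Big|\lesssim\frac{\sqrt J}{\log^2n}\Big(\mathbb E\sum_jR_j^2+n^{-10}\Big)^{1/2}. \tag{7}
$$

**Proof Idea.** We construct a second training sample with the same law as the first. In a thin slab of conditions, about $J$ of its responses have the signs $\theta_j$. The responses outside the slab move by $O(r)$, which erases $\theta$ and plants an independent pattern. This move costs the fitted network only about $r^{2\alpha}a^2$ in loss.

If the network stored $\theta$, then $p$ extra parameters could route the conditions in the slab to the stored signs and use them as predictions. That would gain about $J/n$, contradicting (4) and (5). Appendix B.3 contains the proof.

## 4 From the Fitted Network to the Generated Law

### 4.1 Lower Bound With and Without Early Stopping

**Theorem 4 (Lower bound).** Let $\beta>0$ and let Assumption 2 hold. Consider any regular size $S$, any choice of minimizer in (3), and either stopping rule. On average over the targets of Section 3.1,

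$$
\mathcal R_{\rm TV}\ge c\,(n\log^7n)^{-\beta/D_\alpha},\qquad
\mathcal R_{\rm KL}\ge c\,(n\log^7n)^{-2\beta/D_\alpha}.
$$

By Lemma 1, the theorem covers all but a vanishing fraction of sizes up to any polynomially large $S'\le S_{\max}$. For $\alpha>0$, the bound $S_{\max}$ polynomially exceeds the usual size $n^{D/D_0}$. Beyond $S_{\max}$, the term $S/n$ in the usual oracle inequality already reaches our KL lower bound, up to logarithms.

**Proof Idea.** The function $\phi$ has mean of order $a$ under the target. Steps with $\sigma_k\le r_*$ move the sampler too little to produce this mean. Lemma 2 lets us linearize the remaining steps around a Gaussian chain. The linear term is an average of the readouts in Proposition 3, so it is $o(a)$. See Appendix C.

### 4.2 A Matching Upper Bound

For small $\varrho>0$, let $\mathcal G(\varrho)$ be the following geometric–linear grid (Chen et al., 2023; Zhu, 2026). Put $t_1=\varrho^2$ and $c_\varrho=\varrho^{2\beta}$. Set $t_k=t_{k-1}/(1-c_\varrho)$ when $t_{k-1}<1-c_\varrho$, and $t_k=t_{k-1}+c_\varrho$ otherwise. Stop at the first time that is at least $2\beta\log(1/\varrho)$. Both grids used below satisfy Assumption 2.

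**Theorem 5 (Upper bound).** Let Assumptions 1 and 2 hold with $0<\beta\le2$ and the grid $\mathcal G(n^{-1/D_\alpha})$. The law of $y$ is arbitrary. Let $n^{D/D_0}\log^{10}n\le S_0\le n$, and draw $S$ uniformly from $\{S_0,\dots,2S_0-1\}$, independently of the data. For either stopping rule,

$$
\mathbb E_S\mathcal R_{\rm KL}\le\big(n^{-2\beta/D_\alpha}+S_0/n\big)\log^Cn .
$$

**Proof Idea.** On average over $S$, one more parameter improves the expected training loss by only $\widetilde O(1/n)$. Hence replacing the network at small noise by a good approximant cannot help much. Summation by parts turns this into a bound for the step-weighted loss. See Appendix D.

Lemma 1, Theorems 4 and 5, and Pinsker's inequality determine the exponent.

**Corollary 6 (Exact exponent).** Take $0<\alpha\le1$, $0<\beta\le2$, the model constants of Section 3.1, and $S_0=\lceil n^{D/D_0}\log^{10}n\rceil$. Up to logarithmic factors, the worst-case KL and TV risks of the procedure in Theorem 5 are

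$$
n^{-\frac{2\beta}{D+2\beta+2\alpha}}\qquad\text{and}\qquad n^{-\frac{\beta}{D+2\beta+2\alpha}}.
$$

No grid satisfying Assumption 2 improves either exponent.

For example, let $d_x=d_y=\beta=1$. Step weights give KL rate $n^{-1/2}$, whereas the noise-prediction loss gives $n^{-1/3}$.

### 4.3 The Role of the Condition

**Proposition 7 (No loss without a condition).** Suppose $y$ is almost surely constant. Let Assumptions 1 and 2 hold with $0<\beta\le2$ and the grid $\mathcal G(n^{-1/(d_x+2\beta)})$. There is a constant $C$ such that every size satisfying $n^{d_x/(d_x+2\beta)}\log^Cn\le S\le n$ gives

$$
\mathcal R_{\rm KL}\le\big(n^{-2\beta/(d_x+2\beta)}+S/n\big)\log^Cn .
$$

*Proof.* See Appendix D.3.

**Remark 1 (An uninformative condition suffices).** The lower-bound proof uses $y$ to index training points, but does not need the bumps to vary with $y$. It applies unchanged with $d_x$ in place of $D$. Use the bumps $\psi(x/r-j)\mathbf 1\{y\in\mathcal Y\}$ and identify $j$ with $(j,0)$. Thus an independent uniform condition forces worst-case KL risk at least $n^{-2\beta/(d_x+2\beta+2\alpha)}$, up to logarithms. This holds for most of the sizes at which Proposition 7 gives $n^{-2\beta/(d_x+2\beta)}$.

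## 5 Discussion

The step weights in Zhu's analysis matter to the estimator as well as to the proof. Reducing the weight of small noise by any fixed power $\sigma^{2\alpha}$, $0<\alpha\le1$, changes the convergence exponent of a shared conditional network. Further sampling steps do not restore it.

Our results concern exact minimization, and gradient training may behave differently. The exchange adds layers, so it does not cover classes with a tight depth bound. We also leave open the irregular sizes, sizes above $S_{\max}$, and sharpness for $\beta>2$.

### AI Use Statement

This manuscript, including its proofs, was produced by an AI system and has not been independently verified.

# Appendix

A quantity is *negligible* if it is $O(n^{-A})$, where $A$ can be made as large as needed by increasing $C_M$. Multiplication by a fixed power of $n$ preserves this property.

## A Basic Tools

### A.1 Network Operations

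Part (a) uses standard bit extraction (Bartlett et al., 1998).

**Lemma 8.**

(a) Suppose a Boolean circuit with $G$ gates maps the binary expansions of $O(1)$ numbers in $\mathbb B$ to $O(1)$ such numbers. A network of size $O(G+b)$ computes the same map exactly.

(b) If $s\in\mathcal F_S$ and $s'\in\mathcal F_{S'}$, then for each $k_0$ some member of $\mathcal F_{S+S'+C}$ equals $s'$ at levels $k\le k_0$ and $s$ at levels $k>k_0$.

*Proof.* For $u,v\in2^{-b}\mathbb Z$,

$$
\mathbf 1\{u>v\}=(2^b(u-v))_+-(2^b(u-v)-1)_+ .
$$

Successive comparisons and subtractions extract each bit with $O(1)$ parameters. NAND is $1-(u+v-1)_+$, and an affine unit assembles an output from its bits. This proves (a).

Clipping at $M\in\mathbb B$ is $(u+M)_+-(u-M)_+-M$. For $|u|\le M$ and a bit $\chi$,

$$
\chi u=(u-M(1-\chi))_+-(-u-M(1-\chi))_+ .
$$

So $O(1)$ parameters select between two outputs after clipping them at $2^b\ge M_{t_1}$. For (b), use the bit $\mathbf 1\{[t]>[t_{k_0}]\}$, noting that $h_k>2^{-b}$. ∎

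### A.2 Loss and Concentration Bounds

For a data law $P$ with score $s^0$, the denoising identity (Vincent, 2011) states that

$$
P\ell_k(s)-P\ell_k(s^0)=\sigma_k^2\,\mathbb E\|(s_k-s_k^0)(\mu_kx+\sigma_kZ,y)\|^2=:\varepsilon_k(s). \tag{8}
$$

**Lemma 9.**

(a) Clipping any measurable score at $M_{t_k}$ increases $\ell_k$ by at most a negligible amount, uniformly in $(x,y)$.

(b) Let $s,s'$ obey the envelope $M_t$, and put $g=\ell_k(s)-\ell_k(s')$. Let $\partial$ differentiate in $x^{(1)}$. For $i=0,1,2$,

$$
|\partial^ig(x,y)|^2\lesssim\sigma_k^{2-2i}\log n\;\mathbb E_Z\|(s_k-s_k')(\mu_kx+\sigma_kZ,y)\|^2\lesssim\sigma_k^{-2i}\log^2n .
$$

*Proof.* (a) If $\|Z\|_\infty\le C_M\sqrt{\log n}$, clipping projects onto a box containing $-Z/\sigma_k$, so it cannot increase the integrand. On the complementary event, the clipped integrand is $O(\log n+\|Z\|^2)$, whose contribution is negligible.

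(b) Write

$$
g=\mathbb E_Z\langle\sigma_k(s_k-s'_k),\ \sigma_k(s_k+s'_k)+2Z\rangle
$$

as an integral over the noised point $x'$, with $Z=(x'-\mu_kx)/\sigma_k$. Derivatives in $x$ fall only on the Gaussian density and on $Z$. They produce $(\mu_k/\sigma_k)^i$ times polynomials in $Z$. Apply Cauchy–Schwarz and $\sigma_k\|s_k+s'_k\|\lesssim\sqrt{\log n}$. ∎

**Lemma 10.** Suppose $|f_s|\le U$ and $Pf_s^2\le Uv_s$ for all $s\in\mathcal F_S$, where $U\lesssim\log n$. For every data-dependent $\widehat s\in\mathcal F_S$,

$$
\mathbb E|(P_n-P)f_{\widehat s}|\le\tfrac14\mathbb Ev_{\widehat s}+C(Sb/n)\log n .
$$

*Proof.* Take $\lambda=1/(4U)$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$
\mathbb E\exp\{n\lambda(\pm(P_n-P)f_s-v_s/4)\}\le1 .
$$

Sum over $s$ and both signs, then apply Jensen's inequality and $\log(2|\mathcal F_S|)\lesssim Sb$. ∎

## B Proofs of Lemmas 1 and 2 and Proposition 3

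Write

$$
g_{k,s}=\ell_k(s)-\ell_k(\bar s),\qquad
\mathcal D_k(s)=\sigma_k^2\|s_k-\bar s_k\|^2_{L^2(P_0)},\qquad
\lambda_k=\min\{1,r^2/\sigma_k^2\}.
$$

Since $\alpha\le1$ and $r_*\le r$,

$$
\omega_k\lambda_k\lesssim\frac{h_k}{\sigma_k^2}\min\{r,\sigma_k\}^{2\alpha}
\le r^{2\alpha}\frac{h_k}{\sigma_k^2}\min\{1,(\sigma_k/r_*)^{2\alpha}\}. \tag{9}
$$

### B.1 Replacing the Sign Pattern

Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[0,1]$, and zero outside $[-1,2]$. For $i\in\mathbb Z$, put

$$
\Lambda_i(u)=\chi(ri)(1-|u/r-i|)_+ .
$$

These functions sum to at most one, and to exactly one on $[0,1]$.

Define a Markov kernel $Q_{\theta'}$ on pairs $(x,y)$. With probability $\Lambda_i(x^{(1)})$, it redraws $x^{(1)}$ from the density proportional to

$$
u\longmapsto\Lambda_i(u)\,q^{\theta'}(u,x^{(2)},\dots,x^{(d_x)}\mid y).
$$

With the remaining probability it does nothing. Write $Q=Q_0$.

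**Lemma 11.** Let $\theta,\theta'$ be sign vectors or zero. For each fixed $y$, the kernel $Q_{\theta'}$ maps $q^\theta(\cdot\mid y)$ to $q^{\theta'}(\cdot\mid y)$. Its average over uniform signs $\theta'$ is $Q$. Moreover, $f=Qg_{k,s}-g_{k,s}$ satisfies

$$
\|f\|_\infty\lesssim\lambda_k\log n,\qquad P_0f^2\lesssim\lambda_k^2\mathcal D_k(s)\log n . \tag{10}
$$

*Proof.* Each $\Lambda_i$ is affine across each bump. By the two vanishing moments, the normalizing constant above does not depend on $\theta'$. Hence $Q_{\theta'}$ is affine in $\theta'$ and averages to $Q$. For the same reason, the image of $q^\theta$ is

$$
\sum_i\Lambda_iq^{\theta'}+\Big(1-\sum_i\Lambda_i\Big)q^\theta .
$$

This equals $q^{\theta'}$, because the two densities agree when $x^{(1)}\notin[0,1]$.

If $\sigma_k\le r$, then (10) follows from Lemma 9(b), since $Q$ is a contraction on $L^\infty$ and $L^2(P_0)$.

Now let $\sigma_k>r$. The kernel moves $x^{(1)}$ by at most $2r$, and only when $|x^{(1)}|\le3$. Given node $i$, the new coordinate has mean $ri+O(r^2)$ under $Q$. Hat functions reproduce linear functions, so

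$$
\sum_i\Lambda_i(u)(ri-u)=\sum_i(\chi(ri)-\chi(u))(1-|u/r-i|)_+(ri-u)=O(r^2).
$$

The mean displacement is therefore $O(r^2)$. Taylor's formula gives

$$
|f(x,y)|\lesssim\mathbf 1\{|x^{(1)}|\le3\}\Big(r^2|\partial g_{k,s}(x,y)|+r\int_{-2r}^{2r}|\partial^2g_{k,s}(x+u\mathbf e,y)|\,du\Big).
$$

On this region the shifts change $\gamma$ by a bounded factor. Under $P_0$, the noised response has law $\gamma$. Lemma 9(b) now gives (10). ∎

**Lemma 12.** For $d_x\le S\le n$ and any data-dependent $\widehat s\in\mathcal F_S$,

$$
\mathbb EP_ng_{k,\widehat s}\ge\tfrac12\mathbb E\mathcal D_k(\widehat s)-C(\lambda_ka^2+Sb/n)\log n, \tag{11}
$$

$$
\mathbb E|P_n(Qg_{k,\widehat s}-g_{k,\widehat s})|\lesssim\lambda_k\{\mathbb E\mathcal D_k(\widehat s)+(a^2+Sb/n)\log n\}. \tag{12}
$$

*Proof.* Under $P_0$ the true score is $-x$, and $\|\bar s_k+x\|_{L^2(P_0)}$ is negligible. By (8), $P_0g_{k,s}=\mathcal D_k(s)$ up to a negligible error.

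Let $f$ be as in Lemma 11. Since $P_\theta Q=P_0Q=P_0$, we have $P_0f=0$ and $P_\theta f=(P_0-P_\theta)g_{k,s}$. Thus

$$
|P_\theta f|=|(P_\theta-P_0)f|\lesssim a\lambda_k\sqrt{\mathcal D_k(s)\log n}.
$$

In particular, up to a negligible error,

$$
P_\theta g_{k,s}\ge\tfrac34\mathcal D_k(s)-C\lambda_ka^2\log n .
$$

Apply Lemma 10, conditionally on $\theta$, to $g_{k,s}$ and to $f/\lambda_k$, with $v_s=\mathcal D_k(s)$. Its hypotheses follow from Lemma 9(b), (10), and $P_\theta\le2P_0$. This proves both bounds. ∎

### B.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Sum (11) with weights $\omega_k$, using (2) and (9), to obtain

$$
V(S)\lesssim(r^{2\alpha}a^2+Sb/n)\log^2n. \tag{13}
$$

The increments of $V$ are nonnegative, and

$$
\sum_{S=d_x}^{S'}\{V(S+p)-V(S)\}\le pV(S'+p).
$$

At most $d_x+pV(S'+p)/(r_*^{2\alpha}a^2)$ sizes up to $S'$ are therefore irregular. Insert (4), (13), and $J\ge n^{D/D_\alpha}$. ∎

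*Proof of Lemma 2.* Replace $\widehat s$ by $\bar s$ at levels $k\le k_0$. By Lemma 8(b), the result lies in $\mathcal F_{S+p}$. Hence, for every $k_0$,

$$
\sum_{k\le k_0}\omega_k\mathbb EP_ng_{k,\widehat s}\le V(S+p)-V(S)\le r_*^{2\alpha}a^2 .
$$

The multipliers $\eta_k=\min\{1,(r_*/\sigma_k)^{2\alpha}\}$ are nonincreasing and lie in $[0,1]$. Summation by parts gives

$$
\sum_k\eta_k\omega_k\mathbb EP_ng_{k,\widehat s}\le r_*^{2\alpha}a^2 .
$$

Moreover, $\eta_k\omega_k\asymp r_*^{2\alpha}h_k\sigma_k^{-2}\min\{1,(\sigma_k/r_*)^{2\alpha}\}$. Insert (11), divide by $r_*^{2\alpha}$, and use (2) and (4). ∎

### B.3 Proof of Proposition 3

Put $\Gamma=\mathbb E\sum_j\theta_jR_j$ and $\Sigma=\mathbb E\sum_jR_j^2+n^{-10}$. Changing the sign of the readout if necessary, assume $\Gamma\ge0$.

*Step 1: a second training sample.* Let $n'$ be the power of two in $[n,2n)$. Divide $\mathcal Y$ into $n'$ equal half-open strips according to $y^{(1)}$. Group them into $n'/J$ slabs of $J$ consecutive strips. Within each slab, index the strips lexicographically by $\mathcal J$.

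Independently of $\theta$ and the data, choose a uniform slab $\mathcal Y_*$ and a uniform sign vector $\theta'$. Modify the sample as follows.

- Pass each pair with $y_i\notin\mathcal Y_*$ independently through $Q_{\theta'}$.
- Replace each of the $n_*$ other pairs. Draw $y_i'$ uniformly on $\mathcal Y_*$, then draw $x_i'\sim q^{\theta'}(\cdot\mid y_i')$. For the lowest-indexed new point in strip $j$, condition this last draw on its first coordinate having sign $\theta_j$.

Given $(\theta',\mathcal Y_*)$, the new conditions are independent and uniform, and are independent of $\theta$. Condition on them as well. By Lemma 11, the responses outside the slab have laws $q^{\theta'}(\cdot\mid y_i')$ for every value of $\theta$. Inside the slab, each $\theta_j$ affects at most one response. Each sign has probability $1/2$ under $q^{\theta'}$, so averaging over $\theta$ removes the conditioning.

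The new sample is therefore i.i.d. from $P_{\theta'}$. Let $P_n'$ be its empirical measure. By the definition of $V$, every random $s'\in\mathcal F_{S+p}$ satisfies

$$
\mathbb E\sum_m\omega_mP_n'g_{m,s'}\ge-V(S+p). \tag{14}
$$

*Step 2: a rerouted network.* Let $\kappa$ be a power of two within a factor two of $\sqrt{J/\Sigma}/\log^3n$. Then $n^{-C}\le\kappa\le n^C$. We construct $s'$ equal to $\widehat s$ outside $\mathcal Y_*$. On strip $j$ of $\mathcal Y_*$, its output before clipping is

$$
-[x]+\kappa\widetilde R_j\mathbf e
$$

at every time, where $|\widetilde R_j-R_j|\le2^{1-b}$.

This needs only one copy of the network $F$ underlying $\widehat s$. A circuit with $O(b)$ gates finds whether $y\in\mathcal Y_*$, computes the index $j$, and tests $j\in I$. Outside the slab it passes the original input to $F$. Inside, it passes $([rj+v],[t_k])$. It computes this point exactly, because $rj\in2^{-b}\mathbb Z^D$ and $v$ may be clipped to $[-n-1,n+1]^D$ and rounded in advance.

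The clipping and selection operations of Lemma 8 then form the output. The difference between $\widetilde R_j$ and $R_j$ comes only from rounding $M_{t_k}$. Thus $s'\in\mathcal F_{S+p}$.

*Step 3: the loss outside the slab.* Given the first sample, each point lies outside $\mathcal Y_*$ with probability $1-J/n'$. Its kernel averages to $Q$ over $\theta'$. These points therefore contribute to (14) exactly

$$
(1-J/n')\,\mathbb E\sum_m\omega_mP_nQg_{m,\widehat s}.
$$

By (12), (9), (6), (4) and (2), this is at most

$$
-V(S)+\frac J{n'}V(S)+Cr^{2\alpha}a^2\log^2n\le-V(S)+\frac{CJ}{n\log^5n}. \tag{15}
$$

The last inequality uses (4) and (13).

*Step 4: the gain inside the slab.* For a constant vector $u$, expanding the square gives

$$
\ell_m(x'\mapsto-x'+u)(x,y)-\ell_m(x'\mapsto-x')(x,y)=\sigma_m^2\big(\|u\|^2-2\mu_m\langle u,x\rangle\big).
$$

By Assumption 2,

$$
G_1:=\sum_m\omega_m\sigma_m^2\mu_m\asymp1,\qquad G_2:=\sum_m\omega_m\sigma_m^2\lesssim\log n .
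$$

By the vanishing moments, the first coordinate of an unconditioned new response has mean zero. For the conditioned response in strip $j$, its mean is $\theta_j\sqrt{2/\pi}$. Given $\theta$, the first sample and the slab, strip $j$ is occupied with probability $w=1-(1-1/J)^{n_*}$.

Lemma 9(a) handles the clipping of $s'$. Rounding, and replacing $\bar s$ by $-x$, have negligible expected effect by Gaussian tails. Up to a negligible error, the slab thus contributes at most

$$
\frac1n\mathbb E\Big[-2\sqrt{2/\pi}\,G_1\kappa w\sum_j\theta_jR_j+G_2\kappa^2\frac{n_*}J\sum_jR_j^2\Big].
$$

Given $\theta$ and the first sample, $n_*$ has mean $nJ/n'\le J$. Unconditionally, it is binomial with parameters $n$ and $J/n'$. Hence $\mathbb Ew=1-(1-1/n')^n\ge1-e^{-1/2}$. Since $w$ is $J^{-1}$-Lipschitz in the integer $n_*$, its variance is at most $1/J$. Cauchy–Schwarz gives

$$
\Big|\mathbb E\Big[(w-\mathbb Ew)\sum_j\theta_jR_j\Big]\Big|\le\sqrt\Sigma .
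$$

So, up to a negligible error, the slab contributes at most

$$
n^{-1}\big(-c\kappa\Gamma+C\kappa\sqrt\Sigma+C\kappa^2\Sigma\log n\big). \tag{16}
$$

*Step 5: comparison.* Combine (14)–(16) with (4) and (5). This yields

$$
\Gamma\lesssim\sqrt\Sigma+\kappa\Sigma\log n+\frac J{\kappa\log^5n}\lesssim\frac{\sqrt{J\Sigma}}{\log^2n},
$$

which is (7). ∎

## C Proof of Theorem 4

### C.1 The Reference Chain

Let $X_k$ follow (1) with the score $-x$. Its density $\gamma_k$ is centered Gaussian with variance $\upsilon_k$ in each coordinate, where $\upsilon_N=1$ and

$$
\upsilon_{k-1}-1=(2-e^{h_k})^2(\upsilon_k-1)+2(e^{h_k}-1)^2. \tag{17}
$$

Induction gives $0\le\upsilon_k-1\le2\max_i(e^{h_i}-1)\lesssim1/\log n$. Hence $\gamma_k\lesssim\gamma$ on any centered ball of radius $C\sqrt{\log n}$.

Put $u_k(x,y)=\widehat s_k(x,y)+x$. Gaussian tails and $\|\delta_k\|_\infty\le n^C$ imply

$$
\mathbb E\|\delta_k(X_k,y)\|^2+\mathbb E\|u_k(X_k,y)\|^2\lesssim\bar\delta_k^2 . \tag{18}
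$$

They also show that $\mathbb E\|(u_k-\delta_k)(X_k,y)\|^2$ is negligible.

**Lemma 13.** Let $S$ be regular. Suppose a deterministic $\Psi:\mathbb R^D\to\mathbb R^{d_x}$ satisfies $\int\|\Psi\|\le1/J$ and $\sum_j\|\Psi(z-rj)\|\le\mathbf 1\{y\in\mathcal Y\}$. Then

$$
\Big|\mathbb E\int\gamma_k(x)\Big\langle\delta_k(z),\sum_j\theta_j\Psi(z-rj)\Big\rangle dz\Big|\lesssim\frac{\bar\delta_k}{\log^2n}.
$$

*Proof.* Regard $\gamma_k$ as a function of $z$, and fix $v$. The map $j\mapsto\gamma_k(rj+v)$ is a product of unimodal functions of single coordinates, each with values in $[0,1]$. Taking level sets of each factor expresses it as a probability mixture of box indicators. Proposition 3 and Jensen's inequality give, for each $l$,

$$
\Big|\mathbb E\sum_j\theta_j(\gamma_k\delta_k^{(l)})(rj+v)\Big|\lesssim\frac{\sqrt J}{\log^2n}\Big(\mathbb E\sum_j(\gamma_k\|\delta_k\|^2)(rj+v)+n^{-10}\Big)^{1/2}.
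$$

Multiply by $\|\Psi(v)\|$, integrate over $v$, and apply Cauchy–Schwarz. The two hypotheses on $\Psi$ bound the result by

$$
C\log^{-2}n\,\big(\mathbb E\|\delta_k(X_k,y)\|^2+n^{-10}\big)^{1/2}.
$$

Now use (18). ∎

### C.2 Testing the Generated Law

Since $|\phi|\le1$ and the signs have mean zero, the average risk satisfies

$$
2\mathcal R_{\rm TV}\ge a\|\psi\|_{L^2}^2-\mathbb E\phi(\widehat X_o,y). \tag{19}
$$

We show that the last term is $o(a)$.

Let $k_*$ be the largest index $k\ge o$ with $\sigma_k\le r_*$, or $k_*=o$ if there is none. Let $\widetilde X$ be the chain that uses $\widehat s$ at levels $k>k_*$ and $-x$ at levels $o<k\le k_*$. Couple it to $\widehat X$ through the same initialization and noises.

*Step 1: small noise contributes little.* Over the levels $o<k\le k_*$, we have $\sum h_k\le r_*^2$ and, by (2), $\sum h_kM_{t_k}=o(1)$. Outside a negligible event, both chains therefore remain within $1+\|\widehat X_{k_*}\|/2$ of $\widehat X_{k_*}$ during these steps.

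On this event, either $\phi$ vanishes at both outputs or all these states have norm $O(1)$. At such states, $u_k$ and $\delta_k$ differ by $O(2^{-b})$. Also

$$
\widehat X_{k-1}-\widetilde X_{k-1}=(2-e^{h_k})(\widehat X_k-\widetilde X_k)+2(e^{h_k}-1)u_k(\widehat X_k,y).
$$

Since $\phi$ is $(C/r)$-Lipschitz, up to a negligible error,

$$
|\mathbb E\phi(\widehat X_o,y)-\mathbb E\phi(\widetilde X_o,y)|\lesssim\frac1r\sum_{o<k\le k_*}h_k\mathbb E\|\delta_k(\widehat X_k,y)\|. \tag{20}
$$

Compare the laws of $X_k$ and $\widehat X_k$, given $y$ and the data. For $o<k\le k_*$, the chain rule, (18) and (6) bound their expected KL divergence by

$$
C\sum_{i>k}h_i\bar\delta_i^2\lesssim(r_*/\sigma_k)^2a^2\log^2n .
$$

Here we used $\alpha\le1$. Pinsker's inequality and $\|\delta_k\|_\infty\lesssim\sqrt{\log n}/\sigma_k$ give

$$
\mathbb E\|\delta_k(\widehat X_k,y)\|\lesssim\bar\delta_k+r_*\sigma_k^{-2}a\log^{3/2}n .
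$$

By Cauchy–Schwarz, (6) and (2),

$$
\sum_{o<k\le k_*}h_k\bar\delta_k\le\Big(\sum_{o<k\le k_*}h_k\frac{\sigma_k^2}{r_*^2}\bar\delta_k^2\Big)^{1/2}\Big(\sum_kh_k\frac{r_*^2}{\sigma_k^2}\Big)^{1/2}\lesssim r_*a\log^{3/2}n .
$$

Thus (20) is $O((r_*/r)a\log^{5/2}n)=O(a/\sqrt{\log n})$.

*Step 2: linearization.* Given $y$ and the data, the path density of $\widetilde X$ relative to $X$ is $e^{H-W/2}$, where

$$
H=\sum_{k>k_*}\zeta_k\langle\xi_k,u_k(X_k,y)\rangle,\qquad
W=\sum_{k>k_*}\zeta_k^2\|u_k(X_k,y)\|^2,\qquad
\zeta_k=\frac{2(e^{h_k}-1)}{\sqrt{e^{2h_k}-1}}.
$$

The variable $e^{H-W/2}-1-H$ has mean zero and is at least $-W/2$. Its expected absolute value is therefore at most $\mathbb EW$. Since $\zeta_k^2\le2h_k$, equations (18) and (6) give $\mathbb EW\lesssim a^2\log^2n$.

The reference chain is independent of $\theta$, so $\mathbb E\phi(X_o,y)=0$. Consequently,

$$
|\mathbb E\phi(\widetilde X_o,y)|\le|\mathbb E[H\phi(X_o,y)]|+Ca^2\log^2n. \tag{21}
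$$

*Step 3: the linear term.* Write $X_o=m_kX_k+\sum_{o<i\le k}c_i\xi_i$, where

$$
m_k=\prod_{o<i\le k}(2-e^{h_i}),\qquad c_i=m_{i-1}\sqrt{e^{2h_i}-1},\qquad\tau_k^2=\sum_{o<i\le k}c_i^2 .
$$

We have $0<m_k\le e^{-(t_k-t_o)}$. Starting (17) from variance one at level $k$ shows that $m_k^2+\tau_k^2\ge1$. Hence $1-m_k\le\tau_k^2$. The bound (2) for the grid shifted by $t_o$ then gives

$$
\sum_{k>o}h_k/\tau_k^2\lesssim\log n. \tag{22}
$$

Let $\phi_\tau$ be the convolution of $\phi$ in $x$ with the Gaussian density $\varphi_\tau$ of variance $\tau^2$. Gaussian integration by parts yields

$$
\mathbb E[H\phi(X_o,y)]=\sum_{k>k_*}\zeta_kc_k\,\mathbb E\langle u_k(X_k,y),\nabla_x\phi_{\tau_k}(m_kX_k,y)\rangle,
$$

and $\zeta_kc_k\lesssim h_k$.

Each bump integrates to zero in $x^{(1)}$, so $\phi$ has an antiderivative in that coordinate bounded by $r$. It follows that $\|\nabla_x^2\phi_\tau\|_\infty\lesssim r/\tau^3$. By (18), replacing $m_kX_k$ by $X_k$ changes the $k$-th expectation by $O(r\bar\delta_k/\tau_k)$. Replacing $u_k$ by $\delta_k$ has negligible effect.

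Finally, $\nabla_x\phi_\tau(z)=\sum_j\theta_j\Psi_\tau(z-rj)$, where $\Psi_\tau=\psi(\cdot/r)*\nabla\varphi_\tau$. Since $\|\nabla\varphi_\tau\|_{L^1}\lesssim1/\tau$, the function $c\tau\Psi_\tau$ satisfies the hypotheses of Lemma 13 for a small constant $c$. Up to a negligible error,

$$
|\mathbb E[H\phi(X_o,y)]|\lesssim(r+\log^{-2}n)\sum_{k>k_*}\frac{h_k\bar\delta_k}{\tau_k}\lesssim\frac a{\sqrt{\log n}},
$$

by Cauchy–Schwarz, (6) and (22).

Together with Step 1 and (21), this proves $\mathbb E\phi(\widehat X_o,y)=o(a)$. Equation (19) gives the TV bound. Pinsker's and Jensen's inequalities give the KL bound. ∎

## D Proofs of Theorem 5 and Proposition 7

### D.1 Cited Results and an Oracle Inequality

Write $\rho^2(s)=\sum_kh_k\sigma_k^{-2}\varepsilon_k(s)$. We use two results, both under Assumption 1.

**Approximation** (Fu et al., 2024, Theorem 3.4; Zhu, 2026, Lemma 2). Fix $C_-,C_+>0$. For large $K$, there is a real-valued ReLU network with depth $O(\log^4K)$, width $O(K\log^7K)$, and $O(K\log^9K)$ nonzero parameters of magnitude $\exp O(\log^4K)$. For $t\in[K^{-C_-},C_+\log K]$, its output is bounded by $C\sqrt{\log K}/\sigma_t$. Its mean squared score error is at most $C\sigma_t^{-2}K^{-2\beta/D}\log^{\beta+1}K$, uniformly in these $t$ and in $y$.

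**Sampling** (Zhu, 2026, Lemmas 5 and 6 and the proof of Proposition 7). Let $\beta\le2$. On $\mathcal G(\varrho)$ with $\varrho$ small, every measurable score $s$ with envelope $M_t$ satisfies, for both stopping rules,

$$
\mathbb E_y\operatorname{KL}(q_0\|\widehat p)\lesssim e^{-T}+\rho^2(s)+t_1^\beta+c_\varrho\Big(T+\log\frac1{t_1}\Big)+(1+T)(1+M_{t_1}^2)e^{-c/t_1}.
$$

When $\varrho$ is a fixed negative power of $n$, this becomes

$$
\mathbb E_y\operatorname{KL}(q_0\|\widehat p)\lesssim\rho^2(s)+\varrho^{2\beta}\log n. \tag{23}
$$

Let $n^c\le K\le n$. Rounding the parameters and inputs of the approximating network changes its output on $\|x\|_\infty\le n$ by at most $2^{-b}\exp O(\log^8n)$. The remaining region has negligible probability. Thus there is $\widetilde s^K\in\mathcal F_{CK\log^9K}$ with

$$
\varepsilon_k(\widetilde s^K)\lesssim K^{-2\beta/D}\log^{\beta+1}n\quad\text{for all }k. \tag{24}
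$$

For any fixed $\widetilde s$ with envelope $M_t$, apply Lemma 10 to $\ell_k(s)-\ell_k(\widetilde s)$ with $v_s=\varepsilon_k(s)+\varepsilon_k(\widetilde s)$. Lemma 9(b) verifies its hypotheses. By (8), every data-dependent $\widehat s\in\mathcal F_S$ satisfies

$$
\mathbb EP_n\{\ell_k(\widehat s)-\ell_k(\widetilde s)\}\ge\tfrac34\mathbb E\varepsilon_k(\widehat s)-\tfrac54\varepsilon_k(\widetilde s)-C(Sb/n)\log n. \tag{25}
$$

### D.2 Proof of Theorem 5

Put $\varrho=n^{-1/D_\alpha}$, $K_0=\lceil n^{D/D_0}\rceil$ and $K_*=\lceil\varrho^{-D}\rceil$. Let $U(S)=\mathbb E\min_{\mathcal F_S}\widehat{\mathcal L}_n$.

The class $\mathcal F_{S_0}$ contains $\widetilde s^{K_0}$, so $U(S_0)\le\mathbb E\widehat{\mathcal L}_n(\widetilde s^{K_0})$. Apply (25) to the minimizer over $\mathcal F_{3S_0}$ with this comparator. Since $K_0^{-2\beta/D}\lesssim S_0/n$, equations (2) and (24) give

$$
U(S_0)-U(3S_0)\le(S_0/n)\log^Cn .
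$$

Choose an integer $p_*\asymp K_*\log^9n$ large enough to splice in $\widetilde s^{K_*}$ by Lemma 8(b). Then $p_*\le S_0$, and telescoping yields

$$
\mathbb E_S\{U(S)-U(S+p_*)\}\le\frac{p_*}{S_0}\{U(S_0)-U(3S_0)\}\le\frac{K_*}n\log^Cn. \tag{26}
$$

Replacing $\widehat s$ by $\widetilde s^{K_*}$ at levels $k\le k_0$ shows that

$$
\sum_{k\le k_0}\omega_k\mathbb EP_n\{\ell_k(\widehat s)-\ell_k(\widetilde s^{K_*})\}\le U(S)-U(S+p_*).
$$

Sum by parts with the nonincreasing multipliers $(\sigma_1/\sigma_k)^{2\alpha}$, noting that $\sigma_1\asymp\varrho$. Equations (24) and (25) then give

$$
\mathbb E\rho^2(\widehat s)\lesssim\varrho^{-2\alpha}\{U(S)-U(S+p_*)\}+(\varrho^{2\beta}+S_0/n)\log^Cn .
$$

Average over $S$ and use (26), together with $\varrho^{-2\alpha}K_*/n\asymp\varrho^{2\beta}$. Equation (23) completes the proof. ∎

### D.3 Proof of Proposition 7

Put $\varrho=n^{-1/(d_x+2\beta)}$. Let $\widehat q_k$ be the density of the noised empirical measure, and let $s_k^{\rm emp}=\nabla\log\widehat q_k$. By (8), this score minimizes $P_n\ell_k$ over all measurable functions. We show that one network nearly attains these minima simultaneously. The moment-matching device is that of Ghosal and van der Vaart (2001), and Gao and Jiao (2026) prove a related network size bound.

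Outside a negligible event, all responses have norm at most $\log n$. Cover this ball by $\varrho^{-d_x}\log^Cn$ disjoint cubes of side $\varrho$, and put $m=\lceil\log^2n\rceil$. By Carathéodory's theorem, the empirical measure on each cube can be replaced by a positive measure on $\log^Cn$ points of that cube, with the same moments of degree less than $m$.

The $m$-th derivative of $e^{-u^2/2}$ is bounded by $C\sqrt{m!}$, and $\sigma_k\ge\varrho$. By Taylor's formula, the replacement changes $\widehat q_k$ and $\nabla\widehat q_k$ uniformly by at most $n^CC^m/\sqrt{m!}\le e^{-m}$.

Arithmetic, square roots and exponentials can be evaluated to the required precision by circuits of size polynomial in $b$. So a circuit with $\varrho^{-d_x}\log^Cn$ gates computes, from $([x],[t_k])$, values $q'$ and $g'$ within $2e^{-m}$ of $\widehat q_k(x)$ and $\nabla\widehat q_k(x)$, for $\|x\|_\infty\le n$. Let it output $g'/\max\{q',e^{-m/4}\}$, rounded to $\mathbb B$. Lemma 8(a) gives a corresponding score $s^*\in\mathcal F_S$.

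Where $\widehat q_k\ge2e^{-m/4}$ and $\|x\|_\infty\le n$, the score $s_k^*$ is within $n^Ce^{-m/2}$ of the clipped empirical score. The remaining set has $\widehat q_k$-mass at most $n^Ce^{-m/4}$. With Lemma 9(a), this shows that $P_n\{\ell_k(s^*)-\ell_k(s^{\rm emp})\}$ is negligible for every $k$.

By optimality of $\widehat s$, the sum

$$
\sum_k\omega_kP_n\{\ell_k(\widehat s)-\ell_k(s^{\rm emp})\}
$$

is negligible. Its terms are nonnegative and $\omega_k\ge n^{-C}$, so each loss difference is negligible.

Take $\widetilde s$ to be the clipped true score. Lemma 9(a) and (8) show that $\varepsilon_k(\widetilde s)$ is negligible. Since $P_n\ell_k(\widetilde s)\ge P_n\ell_k(s^{\rm emp})$, the left side of (25) is at most a negligible amount. The excluded event does not affect this, because clipped losses are $O(\log n)$. Hence $\mathbb E\varepsilon_k(\widehat s)\lesssim(Sb/n)\log n$ for every $k$. Equations (2) and (23) complete the proof. ∎
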